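# Composition of Diffusion Models without the Primal Step: Arbitrary Dynamics and Hard Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained composition combines several pretrained diffusion models into the distribution whose largest KL divergence to any of them is smallest. The composition weights solve a concave dual problem, but its gradient requires samples from a product distribution. For large models, Khalafi et al. therefore skip the primal step and update the weights using the averaged score. We determine what this dual-only algorithm can do.

Its update obeys a polygon inequality. As a result, it never leaves equal weights when there are two models, and no model holds more than half of the weight at a nondegenerate fixed point. We prove that this inequality is the only restriction: up to scale, every continuous field that obeys it is a uniform limit of update fields of Gaussian models. Finally, finding an approximate fixed point is PPAD-hard, even for Gaussians with diagonal covariances arbitrarily close to the identity. On the same instances, exact dual ascent converges in polynomially many steps.

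## 1 Introduction

Pretrained diffusion models are expensive to build, so they are often reused in combination. The simplest way to combine them is to average their scores [4, 5]. This leaves open the choice of weights, and a poor choice can favor some models at the expense of the others.

Khalafi, Hounie, Ding, and Ribeiro [1] choose the weights by constrained optimization. They minimize the largest reverse KL divergence to the pretrained models, and show that the solution is a weighted product whose weights maximize a concave dual function. Sampling this product is costly. For image and audio models they use a *dual-only* algorithm [1, Algorithm 3], which samples with the averaged score and estimates each divergence from score differences along the sampled trajectories. They leave the convergence of their training algorithms open.

In this work, we ask whether the dual-only algorithm converges, and to what. It is known that the averaged score does not sample the product. One might still expect the weights to follow a mildly biased ascent, at least for Gaussian models. We show that they need not. Our contributions fall into three parts.

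**(i) A universal restriction**

- For any score networks and any sampler, the estimated divergences satisfy a polygon inequality (Theorem 1). With two models, the algorithm returns exactly the equal-weight baseline.

**(ii) A complete characterization**

- Gaussian models approximate every continuous field that satisfies this inequality, and the true optimal weights can be prescribed independently (Theorem 2).
- Three Gaussians can make the iterates circle forever, with outputs worse than those of equal weights by any given factor (Corollary 1).

**(iii) Computational complexity**

- Nearly isotropic Gaussians make the algorithm simulate any matrix game (Theorem 3).
- Its fixed points are therefore PPAD-hard to find, although the problem it replaces is easy on the same instances (Theorem 4).

## 2 Dual-Only Composition of Diffusion Models

We recall the exact problem in Section 2.1 and define the dual-only algorithm in Section 2.2.

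### 2.1 Composition in distribution space

Let $q^1,\dots,q^m$ be densities on $\mathbb R^d$, with $m\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. For a family $(a_i)$ and $\lambda\in\Delta$, we write $a_\lambda=\sum_i\lambda_ia_i$. Product composition [1] minimizes $\max_iD_{\rm KL}(p\,\|\,q^i)$ over $p$. Its dual function is

$$D(\lambda)=\min_p\sum_i\lambda_iD_{\rm KL}(p\,\|\,q^i)=-\log\int\prod_i(q^i)^{\lambda_i}.$$

The minimizer is $q^{(\lambda)}_{\rm AND}\propto\prod_i(q^i)^{\lambda_i}$. The function $D$ is concave. Up to a multiple of $\mathbf 1$, its gradient is the *exact field*

$$G_i(\lambda)=D_{\rm KL}\big(q^{(\lambda)}_{\rm AND}\,\|\,q^i\big).$$

### 2.2 The dual-only algorithm

**Surrogate sampler.** We use the noise variance $t$ as time. Let $s^i(x,t)$ be the score of $q^i_t=q^i*\mathcal N(0,tI)$, and let $s^\lambda=\sum_i\lambda_is^i$. Fix a stochasticity level $\eta\ge0$ and put $c=(1+\eta^2)/2$. Continuous-time DDIM [11] runs from $t=T$ down to $t=0$:

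$$dX_t=c\,s^\lambda(X_t,t)\,|dt|+\eta\,dW_t,\qquad X_T\sim\mathcal N(0,TI).\tag{1}$$

The choice $\eta=0$ is the deterministic sampler, and $\eta=1$ is DDPM.

**Estimated divergences.** The algorithm applies the score-difference formula for the KL divergence ([1, Lemma 2], [12]) along these trajectories:

$$K_i(\lambda)=\frac12\int_0^T\mathbb E\,\big|s^i(X_t,t)-s^\lambda(X_t,t)\big|^2\,dt.\tag{2}$$

We also track the actual divergences of the output, $H_i(\lambda)=D_{\rm KL}({\rm Law}(X_0)\,\|\,q^i)$.

**Dual update.** With step sizes $\gamma_n>0$ and the Euclidean projection onto $\Delta$, the iterates are

$$\lambda^{(0)}=\mathbf 1/m,\qquad\lambda^{(n+1)}={\rm proj}_\Delta\big(\lambda^{(n)}+\gamma_nK(\lambda^{(n)})\big).\tag{3}$$

Adding a multiple of $\mathbf 1$ to $K$ does not change the update. For a field $F:\Delta\to\mathbb R^m$, define

$${\rm gap}(F,\lambda)=\max_iF_i(\lambda)-\lambda^\top F(\lambda).$$

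The fixed points of (3) are the zeros of ${\rm gap}(K,\cdot)$. For the exact field, ${\rm gap}(G,\lambda)$ is the duality gap.

In one case the shortcut is exact. If $q^i=\mathcal N(\mu_i,\Sigma)$ with a common covariance, then

$$K_i(\lambda)=\tfrac12(\mu_i-\mu_\lambda)^\top\big(\Sigma^{-1}-(\Sigma+TI)^{-1}\big)(\mu_i-\mu_\lambda),\tag{4}$$

which tends to $G_i(\lambda)$ as $T\to\infty$.

## 3 Characterizing the Dual-Only Update

We derive a restriction on the update in Section 3.1, and show in Section 3.2 that there is no other.

### 3.1 The polygon inequality

Call a field $F:\Delta\to[0,\infty)^m$ *polygonal* if

$$\lambda_i\sqrt{F_i(\lambda)}\;\le\;\sum_{j\ne i}\lambda_j\sqrt{F_j(\lambda)}\qquad\text{for all }i\text{ and all }\lambda\in\Delta.\tag{5}$$

This says that the numbers $\lambda_i\sqrt{F_i(\lambda)}$ are the side lengths of a closed planar polygon, possibly degenerate.

**Theorem 1 (Polygon inequality).** *Let $s^1,\dots,s^m$ be any functions. Let $K_i(\lambda)<\infty$ be the integral of $|s^i-s^\lambda|^2$ against a nonnegative measure that may depend on $\lambda$ but not on $i$. Then $K$ is polygonal. Moreover:*

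*(a) If $m=2$, every iterate of (3) equals $(\frac12,\frac12)$.*

*(b) Every fixed point with $K(\lambda)\ne0$ satisfies $\max_i\lambda_i\le\frac12$.*

See Appendix C.1 for the proof. The theorem covers learned networks, discrete samplers, arbitrary time weights, and averages over a common batch of trajectories. The true weights obey no such restriction. For example, the optimal weights for $\mathcal N(-L,1)$ and $\mathcal N(9L,81)$ tend to $(0.1,0.9)$ as $L\to\infty$.

**Remark 1.** The two-prompt experiment in [1, Section 5.2] reports a difference between learned and equal weights. By part (a), this difference must come from something other than the update (2)–(3), such as an implementation detail. We have not examined the code.

### 3.2 Universality of Gaussian models

**Theorem 2 (Universality).** *Fix $\eta\ge0$, a continuous polygonal field $F$, a point $\lambda^\circ\in\Delta$, and $\delta>0$. There are $m$ nondegenerate Gaussian models and a scale $S>0$ such that, for all sufficiently large $T$,*

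$$\sup_\Delta\|K/S-F\|_\infty\le\delta\qquad\text{and}\qquad\sup_\Delta\|H/S-F\|_\infty\le\delta,$$

*and every maximizer of $D$ lies within distance $\delta$ of $\lambda^\circ$.*

See Appendix C.3 for the proof. The models have two groups of coordinates. At high noise, the sampler writes a list of functions of $\lambda$ into the first group. At low noise, the models disagree about the second group by amounts that are linear in this list. The available functions span a dense subspace, so the disagreement can depend on $\lambda$ in any continuous way.

Theorems 1 and 2 identify the closure of the continuous update fields, up to scale, as exactly the continuous polygonal fields. The statement about $H$ shows that evaluating the output's divergences exactly would not remove the problem. Inside the region allowed by Theorem 1(b), the dynamics are unrestricted.

**Corollary 1 (Arbitrary dynamics).** *Fix $\eta\ge0$. The following hold for all sufficiently large $T$.*

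*(a) Let $m\ge3$, let $\Omega$ be a compact subset of $\{\lambda\in\Delta:\max_i\lambda_i<\frac12\}$, and let $V:\Omega\to\mathbb R^m$ be continuous. For every $\delta>0$ there are Gaussian models and constants $M,S>0$ with $\|K/S-M\mathbf 1-V\|_\infty\le\delta$ on $\Omega$.*

*(b) For every $R\ge1$ there are three Gaussian models and $\bar\gamma>0$ with the following property. If $\gamma_n\le\bar\gamma$ and $\sum_n\gamma_n=\infty$, then the iterates (3) do not converge, and*

$$\max_iH_i(\lambda^{(n)})\ge R\,\max_iH_i(\lambda^{(0)})\qquad\text{for all large }n.$$

See Appendix C.4 for the proof. Part (b) holds for arbitrarily small and for decaying step sizes, so it is not a step-size instability.

## 4 Complexity of Dual-Only Composition

The models of Theorem 2 are ill-conditioned. We now work arbitrarily close to the exact case (4). We embed matrix games in Section 4.1 and deduce hardness in Section 4.2.

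### 4.1 Matrix games from nearly isotropic models

Index $m=2N$ models by pairs $(j,\sigma)$, with $j\le N$ and $\sigma=\pm1$. Write

$$\pi_j=\lambda_{j+}+\lambda_{j-},\qquad\omega_j=\lambda_{j+}-\lambda_{j-}.$$

For a payoff matrix $A$, let ${\rm reg}_A(\pi)=\max_j(A\pi)_j-\pi^\top A\pi$. This vanishes exactly at the symmetric Nash equilibria.

**Theorem 3 (Game simulation).** *Let $\eta\in[0,1]$ and $A\in[0,2]^{N\times N}$, and let $\varepsilon>0$ be below an absolute constant. There are $2N$ Gaussian models in dimension at most $5N^2$, with diagonal covariances, variances in $[1-4\varepsilon,1+4\varepsilon]$, and means of size ${\rm poly}(N,1/\varepsilon)$, such that the following hold for all $T\ge\varepsilon^{-6}$.*

*(a) The iterates (3) stay on the slice $\omega=0$. On this slice, for a scalar function $\ell$,*

$$\varepsilon^2K_{j\sigma}(\lambda)=\ell(\lambda)+(A\pi)_j+O(N^2\varepsilon).$$

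*(b) For every $\lambda\in\Delta$,*

$${\rm reg}_A(\pi)\le\varepsilon^2\,{\rm gap}(K,\lambda)+O(N^5\varepsilon).$$

*The implied constants are absolute. For rational $\eta,A,\varepsilon$, the models can be taken rational and computed in polynomial time.*

See Appendix C.5 for the proof. The mechanism is simplest for DDPM. When the variances differ slightly, the surrogate moves its mean by only half of the correction that the true product requires. The symmetric Jacobian of the exact field then becomes a sum of nonsymmetric rank-one matrices, and such sums can produce any payoff matrix.

### 4.2 Hardness of fixed points

**Theorem 4 (Hardness).** *Fix a rational $\eta\in[0,1]$ and $\delta\in(0,\frac12]$. Consider instances with $m$ Gaussian models that have diagonal covariances and variances in $[1-\delta,1+\delta]$. Let the dimension, the means, and $T$ be bounded by a sufficiently large fixed polynomial in $m$.*

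*(a) It is PPAD-hard to find $\lambda\in\Delta$ with ${\rm gap}(K,\lambda)\le1$.*

*(b) With $G$ in place of $K$ and a suitable constant step size, the iteration (3) reaches ${\rm gap}(G,\lambda)\le1$ in ${\rm poly}(m)$ steps.*

See Appendix C.6 for the proof. Part (a) applies to all algorithms. Unless every PPAD problem can be solved in polynomial time, no step-size rule, momentum, or averaging scheme reaches these approximate fixed points in polynomial time.

## 5 Conclusion

We have characterized the update of dual-only composition. It is constrained by the polygon inequality and by nothing else, already for Gaussian models. For two models it returns equal weights, for three it can cycle, and for many its fixed points are as hard to find as Nash equilibria. The primal step is what makes the choice of weights a concave problem. A convergence guarantee without it needs assumptions stronger than Gaussianity and good conditioning.

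# Supplementary Materials

## A Limitations

Theorem 1 applies to any scores and any sampler. The other results are worst-case statements for exact scores in continuous time, and we report no experiments. They do not say how often cycling occurs for trained models.

Theorem 2 gives no bound on the dimension or the condition number. Theorem 4 concerns an inverse-polynomial relative accuracy, since the divergences in its instances are polynomially large. It makes no claim about the quality of the samples. We do not know whether Theorem 4 holds for large $\eta$.

## B Related Work

**Dual training of diffusion models.** The closest work is [1], which introduces the problem and the algorithm and proves strong duality. The analysis of mixture composition in [2] retains the primal step. Hadou et al. [3] interleave dual ascent with the reverse process and prove bounds that contain bias terms. Gupta et al. [10] balance several models by a different, game-theoretic rule. We know of no earlier analysis of the iteration (3).

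**Errors of score averaging.** For fixed weights, the averaged score does not sample the product [5], even for Gaussians [6, 7]. MCMC steps [5] and Feynman–Kac weights [8, 9] correct the sampler at additional cost. In contrast, we study how the uncorrected error varies with the weights, which is what governs learning them.

**Universality of adjustment dynamics.** Theorem 2 is modeled on the Sonnenschein–Mantel–Debreu theorem [13–15], by which excess demand is restricted only by continuity, homogeneity, and Walras' law. Here the polygon inequality takes the place of Walras' law. Corollary 1(b) parallels Scarf's cycling example [16], and Andrade et al. [17] prove a universality theorem for learning in games. Our constructions do not use these results. The integrals in Lemma 2 are Dirichlet averages [19], and their expansion is classical. Theorem 4 rests on the hardness theorem of [18].

## C Proofs

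Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

### C.1 Proof of Theorem 1

View $h_i=s^i-s^\lambda$ as an element of $L^2$ of the given measure, so that $\sqrt{K_i}$ is its norm. Since $\sum_i\lambda_ih_i=0$, the triangle inequality gives (5).

For $m=2$ and $\lambda=(\frac12,\frac12)$, we have $h_1=-h_2$. Hence $K_1=K_2$, and (3) does not move. This proves (a).

At a fixed point, $K_j=\max_lK_l$ whenever $\lambda_j>0$. If this maximum is positive, (5) gives $\lambda_i\le1-\lambda_i$. This proves (b). ∎

### C.2 Reduction to the means

Let $q^i=\mathcal N(\mu_i,\Sigma_i)$ and $P_i=(\Sigma_i+tI)^{-1}$, so that $s^i=P_i(\mu_i-x)$. The process (1) is Gaussian, and its mean $z_t$ solves

$$-\dot z_t=c\,s^\lambda(z_t,t),\qquad z_T=0.\tag{6}$$

Define the *mean parts*

$$K_i^0=\frac12\int_0^T|s^i(z_t,t)-s^\lambda(z_t,t)|^2dt,\qquad H_i^0=\tfrac12(z_0-\mu_i)^\top\Sigma_i^{-1}(z_0-\mu_i),$$

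$$D^0=\min_x\frac12\sum_i\lambda_i(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i).$$

These quantities add over independent blocks of coordinates. Multiplying all means in a block by $L$ multiplies its contributions by $L^2$.

**Lemma 1.** *Suppose $\alpha I\preceq\Sigma_i\preceq\beta I$ and $T\ge\alpha$. Then $K_i-K_i^0$, $H_i-H_i^0$, and $D-D^0$ all lie in $[0,d\beta/\alpha]$, whatever the means.*

*Proof.* The propagator $\Phi(t,r)$ of (6), from time $r$ down to time $t$, has singular values between $\big(\frac{\alpha+t}{\alpha+r}\big)^c$ and $\big(\frac{\beta+t}{\beta+r}\big)^c$. The covariance of $X_t$ is

$$C_t=T\,\Phi(t,T)\Phi(t,T)^\top+\eta^2\int_t^T\Phi(t,r)\Phi(t,r)^\top dr.$$

For every $b>0$, direct integration gives

$$(b+T)\Big(\frac{b+t}{b+T}\Big)^{2c}+\eta^2\int_t^T\Big(\frac{b+t}{b+r}\Big)^{2c}dr=b+t.$$

Hence $\frac12(\alpha+t)I\preceq C_t\preceq(\beta+t)I$. Also $\|P_i-P_\lambda\|\le\beta/((\alpha+t)(\beta+t))$. Therefore

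$$0\le K_i-K_i^0=\frac12\int_0^T{\rm tr}\big[(P_i-P_\lambda)C_t(P_i-P_\lambda)\big]dt\le\frac{d\beta}{2\alpha}.$$

Next, $H_i-H_i^0=\frac12\sum_r(r-1-\log r)$, where $r$ runs over the eigenvalues of $\Sigma_i^{-1}C_0$. These lie in $[\alpha/(2\beta),\beta/\alpha]$, which gives the second bound. Finally,

$$D-D^0=\frac12\log\det\sum_i\lambda_i\Sigma_i^{-1}+\frac12\sum_i\lambda_i\log\det\Sigma_i\in\Big[0,\frac d2\log\frac\beta\alpha\Big].\qquad∎$$

### C.3 Proof of Theorem 2

We first show that the output mean can encode enough functions of $\lambda$. We then show how further coordinates read them.

For scalar models $\mathcal N(\mu_i,v_i)$, solving (6) shows that, as $T\to\infty$, the mean $z_0$ converges uniformly on $\Delta$ to

$$\zeta_{\mu,v}(\lambda)=c\int_0^\infty\sum_i\frac{\lambda_i\mu_i}{v_i+t}\prod_j\Big(1+\frac t{v_j}\Big)^{-c\lambda_j}dt.$$

**Lemma 2.** *The functions $\zeta_{\mu,v}$, with $\mu\in\mathbb R^m$ and $v\in[\frac12,2]^m$, span a dense subspace of $C(\Delta)$.*

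*Proof.* Let a finite signed measure $\nu$ annihilate all of them. Fix $i$, and take $\mu=v_ie_i$ and $1/v_j=1+y_j$ with $y$ near $0$. Then

$$\zeta_{\mu,v}(\lambda)=c\lambda_i\int_0^\infty\prod_j(1+t+ty_j)^{-c\lambda_j-\delta_{ij}}\,dt.$$

Every $y$-derivative of the integrand is $O((1+t)^{-c-1})$, so we may differentiate under both integrals. Since $\sum_j\lambda_j=1$, the derivative of multi-order $k$ at $y=0$ is

$$(-1)^{|k|}\,c\,\lambda_i\prod_j(c\lambda_j+\delta_{ij})_{k_j}\int_0^\infty\frac{t^{|k|}\,dt}{(1+t)^{|k|+c+1}},$$

where $(a)_k=a(a+1)\cdots(a+k-1)$. The integral is a positive constant, and the products of rising factorials span all polynomials. Thus $\lambda_i\nu=0$ for every $i$. Summing over $i$ gives $\nu=0$. ∎

**Lemma 3.** *Let the base models $\mathcal N(\mu_i,\Sigma_i)$ satisfy $|\mu_i|\le1$ and $\frac12I\preceq\Sigma_i\preceq2I$, and let $z_t$ solve (6) for them. Let $B_i$ be matrices of a common size with $\|B_i\|\le1$. Extend model $i$ to the law of*

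$$(x,\ \theta B_ix+\theta^2\xi),\qquad x\sim\mathcal N(\mu_i,\Sigma_i),\quad\xi\sim\mathcal N(0,I)\text{ independent}.$$

*For $T\ge1$ and small $\theta>0$, the extended models satisfy $0\le D^0\le1$, and both $\theta^2K_i^0$ and $\theta^2H_i^0$ equal*

$$\tfrac12|(B_i-B_\lambda)z_0|^2+O(\theta).$$

*The constants depend only on $\eta$.*

*Proof.* Evaluating the objective of $D^0$ at the origin gives $D^0\le1$. From (6),

$$-\frac d{dt}|z_t|\le c\Big(\frac1{1/2+t}-\frac{|z_t|}{2+t}\Big),$$

so $|z_t|\le4$.

*The extended scores.* Let $s^i$ denote the base scores, and put

$$\rho=\theta^4+t,\qquad J_i=\Sigma_i(\Sigma_i+tI)^{-1},\qquad\hat x_i=x+t\,s^i(x,t)=J_ix+(I-J_i)\mu_i.$$

Under model $i$, given the noisy first block $x$, the noisy second block is Gaussian. Its mean is $\theta B_i\hat x_i$ and its covariance is $R_i=\rho I+\theta^2tB_iJ_iB_i^\top$. The extended score at $(x,\theta w)$ is therefore

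$$\Big(s^i(x,t)-\frac{\theta^2}\rho J_iB_i^\top r_i,\ \ \frac\theta\rho r_i\Big),\qquad r_i=\rho R_i^{-1}(B_i\hat x_i-w).\tag{7}$$

Here $\|J_i\|\le2/(2+t)$, $\|\rho R_i^{-1}\|\le1$, and $\|\rho R_i^{-1}-I\|\le\theta^2$.

*The extended mean.* Let $(x_t,\theta w_t)$ be the mean of the extended sampler, and let $M=1+\max_t(|x_t|+|w_t|)$. Then $|r_i|\le M$ and $r_i=B_i\hat x_i-w+O(\theta^2M)$. The propagator of the base equation is a contraction, so

$$|x_t-z_t|\le cM\theta^2\int_0^\infty\frac{2\,dr}{(2+r)(\theta^4+r)}=O(M\theta).$$

Solving $-\dot w=c\,r_\lambda/\rho$ gives

$$w_t=\int_t^Tc\,\rho_t^{\,c}\rho_r^{-c-1}\Big[\sum_i\lambda_iB_i\hat x_i(r)+O(\theta^2M)\Big]dr.\tag{8}$$

The kernel in (8) has mass at most one. Hence $M\le10+O(\theta M)$, and $M=O(1)$ for small $\theta$. It follows that $s^i(x_t,t)=O(1/(1+t))$ and

$$\hat x_i(t)=z_0+O(\theta+\min\{t,1\}).\tag{9}$$

*The estimated divergences.* By (9),

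$$r_i-r_\lambda=(B_i-B_\lambda)z_0+O(\theta+\min\{t,1\}).$$

The measure $\theta^4\rho^{-2}dt$ on $[0,T]$ has mass $1-O(\theta^4)$, and it integrates $\min\{t,1\}\le\rho^{1/2}$ to at most $2\theta^2$. So the second block of (7) contributes $\frac12|(B_i-B_\lambda)z_0|^2+O(\theta)$ to $\theta^2K_i^0$. The first block contributes

$$\theta^2\int_0^TO\big((1+t)^{-2}+\theta^4\rho^{-2}\big)\,dt=O(\theta^2).$$

*The actual divergences.* We have $\theta^2H_i^0=\frac12|w_0-B_ix_0|^2+O(\theta^2)$. Since $c\ge\frac12$, the kernel in (8) at $t=0$ has mass $1-O(\theta^2)$, and it integrates $\min\{r,1\}\le\rho_r^{1/4}$ to at most $2\theta$. Thus $w_0=B_\lambda z_0+O(\theta)$. Together with $x_0=z_0+O(\theta)$, this completes the proof. ∎

We now prove the theorem in three steps.

**Step 1: Represent the field.** Fix $\lambda'\in\Delta$. By (5), there are vectors $g_i'\in\mathbb R^2$ with $\frac12|g_i'|^2=F_i(\lambda')$ and $\sum_i\lambda_i'g_i'=0$. By continuity, $\frac12|g_i'-g_\lambda'|^2$ is within $\delta/4$ of $F_i(\lambda)$ for all $\lambda$ near $\lambda'$.

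Take a finite cover by such neighborhoods, with vectors $g_i^{(k)}$ and a subordinate partition of unity $\phi_k$. Stack the vectors $\sqrt{\phi_k(\lambda)}\,g_i^{(k)}$ into one vector $g_i(\lambda)$. The maps $g_i$ are continuous, and $\frac12|g_i(\lambda)-\sum_j\lambda_jg_j(\lambda)|^2$ is within $\delta/4$ of $F_i(\lambda)$ on all of $\Delta$.

**Step 2: Realize the representation.** By Lemma 2, we can approximate all entries of all $g_i$ by linear combinations of finitely many functions $\zeta_{\mu,v}$. Use one base coordinate for each of these functions, and collect the coefficients in matrices $B_i$. Rescale the means and the matrices to meet the normalization of Lemma 3. This gives $S_0>0$ such that, for all large $T$,

$$\Big|\frac1{2S_0}|(B_i-B_\lambda)z_0|^2-F_i(\lambda)\Big|\le\frac\delta2\qquad\text{on }\Delta.$$

Extend these models as in Lemma 3.

**Step 3: Place the true optimum.** After a small perturbation, we may assume that $\lambda^\circ$ has positive entries. Let $u_i=e_i-\mathbf 1/m\in\mathbb R^m$. Append an independent block in which model $i$ is

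$$\mathcal N\big(\theta^{-1/2}\lambda_i^\circ u_i,\ (\lambda_i^\circ)^2I\big).$$

In this block, the solution of (6) stays in the convex hull of the origin and the means. Its contributions to $K^0$ and $H^0$ are therefore $O(1/\theta)$, uniformly in $\lambda$ and $T$. Its contribution to $D^0$ is $E(\lambda)/\theta$, where

$$E(\lambda)=\min_x\frac12\sum_i\lambda_i\,|x/\lambda_i^\circ-u_i|^2.$$

Taking $x=0$ gives $E\le\frac12(1-1/m)$. Equality holds exactly when $\sum_i(\lambda_i/\lambda_i^\circ)u_i=0$, that is, when $\lambda=\lambda^\circ$. So the continuous function $E$ has the unique maximizer $\lambda^\circ$.

Now let $\theta\to0$. For the full models, $\theta^2K_i^0$ and $\theta^2H_i^0$ converge uniformly to $\frac12|(B_i-B_\lambda)z_0|^2$, and $\theta D^0$ converges uniformly to $E$. Fix a small $\theta$, multiply all means by $L$, and set $S=S_0L^2/\theta^2$. The errors in Lemma 1 are bounded independently of $L$ and $T$, so all claims hold for large $L$. ∎

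### C.4 Proof of Corollary 1

(a) Choose $a>0$ such that $\Omega$ lies in the relative interior of $\Omega'=\{\lambda\in\Delta:\max_i\lambda_i\le\frac12-a\}$, and extend $V$ continuously to $\Omega'$. On $\Omega'$, the ratios $\lambda_i/(1-\lambda_i)$ are bounded by a constant below one. Hence $M\mathbf 1+V$ is positive and satisfies (5) on $\Omega'$ when $M$ is large.

Multiplication by a nonnegative scalar function preserves (5). Multiply by a continuous cutoff that equals one on $\Omega$ and vanishes outside $\Omega'$, and apply Theorem 2.

(b) Let $r_0=1/20$. In the plane of $\Delta$, take polar coordinates $(r,\vartheta)$ about a point at distance $r_0/2$ from $\mathbf 1/3$. The annulus $\Omega=\{|r-r_0|\le r_0/2\}$ contains $\lambda^{(0)}$ and lies in $\{0<\lambda_i<\frac12\text{ for all }i\}$. Set

$$V=(r_0-r)e_r+r_0e_\vartheta.$$

Let $\varphi(r)$ increase continuously from $1/(4R)$ at $r=r_0/2$ to $1$ at $r=3r_0/4$, and equal $1$ beyond. As in (a), apply Theorem 2 to a field equal to $\varphi\cdot(M\mathbf 1+V)$ on $\Omega$, with $M\ge4\max_\Omega|V|$ and a small $\delta$.

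For small steps, the projection only removes the component along $\mathbf 1$. One step from a point of $\Omega$ is then $h(V+e)$, where $h=\gamma_nS\varphi(r)$ and $|e|\le r_0/16$. If $\bar\gamma$ is small, the new coordinates satisfy

$$|r'-r_0|\le(1-h)|r-r_0|+hr_0/8,\qquad h/2\le\vartheta'-\vartheta\le1.$$

So the iterates stay in $\Omega$. Since $\sum h=\infty$, they wind around the center infinitely often and cannot converge. They also eventually satisfy $|r-r_0|\le r_0/4$, where $\max_iH_i\ge S(3M/4-\delta)$. At the start, $\max_iH_i\le S(5M/(16R)+\delta)$. The ratio exceeds $R$ for small $\delta$. ∎

### C.5 Proof of Theorem 3

Here $c\in[\frac12,1]$. Put

$$\chi=\frac{1-c}{6(1+c)}\ge0,\qquad Q(a,b)=(a+b)\big(a+\tfrac12b\big)^\top-\chi\,bb^\top.$$

**Lemma 4.** *Let $a,b\in[-4,4]^N$ and $T\ge\varepsilon^{-6}$. Consider two coordinates in which model $(j,\sigma)$ has the laws*

$$\mathcal N(\sigma+\varepsilon a_j,\ 1-\varepsilon\sigma b_j)\qquad\text{and}\qquad\mathcal N(-\sigma+\varepsilon a_j,\ 1+\varepsilon\sigma b_j).$$

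*For a scalar function $\ell$, the average of their contributions to $K^0_{j\sigma}$ is*

$$\ell(\lambda)+\varepsilon^2\Big[\tfrac12(a_j+b_j)^2-(Q(a,b)\pi)_j\Big]+O(\mathcal E),\qquad\mathcal E=\varepsilon^3+\|\omega\|_1.$$

*Proof.* Consider the first coordinate. Use the time $\tau=1/(1+t)\in[\tau_T,1]$, where $\tau_T\le\varepsilon^6$, and put

$$h_{j\sigma}=\frac{s^{j\sigma}}\tau=\frac{\sigma+\varepsilon a_j-z}{1-\varepsilon\sigma b_j\tau}.$$

Then

$$K^0_{j\sigma}=\frac12\int_{\tau_T}^1(h_{j\sigma}-h_\lambda)^2d\tau,\qquad\tau z'=c\,h_\lambda,\qquad z(\tau_T)=0.$$

The mean $z$ stays in the convex hull of zero and the model means, so $z$ and all $h_{j\sigma}$ are $O(1)$. Write $\bar a=\pi^\top a$ and $\bar b=\pi^\top b$. The identity

$$\frac{h_{j+}+h_{j-}}2=\frac{\varepsilon(a_j+b_j\tau)-z}{1-\varepsilon^2b_j^2\tau^2}$$

gives

$$h_\lambda=\varepsilon(\bar a+\bar b\tau)-z+O(\varepsilon^2|z|+\mathcal E).$$

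Variation of constants first gives $\sup|z|=O(\varepsilon+\mathcal E)$. Applied again, it gives

$$z=\varepsilon z_1+O\big(\mathcal E+\varepsilon(\tau_T/\tau)^c\big),\qquad z_1=\bar a+\frac c{c+1}\bar b\,\tau.$$

The last error term has integral $O(\varepsilon^4)$, because $c\ge\frac12$. At a cost of $O(\mathcal E)$, we may therefore replace $z$ by $\varepsilon z_1$ and integrate over $[0,1]$. Expanding in $\varepsilon$ gives

$$h_{j\sigma}-h_\lambda=\sigma+\varepsilon\phi_j+\varepsilon^2\sigma\psi_j+O(\mathcal E),$$

where

$$\phi_j=a_j-\bar a+(b_j-\bar b)\tau,\qquad\psi_j=b_j\tau\,(a_j+b_j\tau-z_1).$$

Half the square of this expression is $\frac12+\varepsilon\sigma\phi_j+\varepsilon^2(\frac12\phi_j^2+\psi_j)+O(\mathcal E)$. The second coordinate gives the same formula with $-\sigma$ in place of $\sigma$, so averaging cancels the term of order $\varepsilon$. Up to a term independent of $j$,

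$$\int_0^1\big(\tfrac12\phi_j^2+\psi_j\big)d\tau=\tfrac12(a_j+b_j)^2-a_j\bar a-\tfrac12a_j\bar b-b_j\bar a-\Big(\frac13+\frac c{3(c+1)}\Big)b_j\bar b.$$

The coefficient in parentheses equals $\frac12-\chi$, which proves the lemma. ∎

**Building the matrix.** A pair of coordinates from Lemma 4 can be given any weight $W\ge0$, by multiplying its means by $\sqrt{W/2}$. For each $(j,l)$, use the following two pairs.

- Take $a=-e_j-2e_l$ and $b=2(e_j+e_l)$, with weight $A_{jl}$. Here $-Q=e_je_l^\top+4\chi(e_j+e_l)(e_j+e_l)^\top$.
- Take $a=e_j+e_l$ and $b=0$, with weight $4\chi A_{jl}$. Here $-Q=-(e_j+e_l)(e_j+e_l)^\top$.

The weighted matrices $-Q$ sum to $A$. Up to a term common to all models, these $4N^2$ coordinates contribute

$$\varepsilon^2\big(k_j+(A\pi)_j\big)+O(N^2\mathcal E)$$

to $K^0_{j\sigma}$, for explicit constants $0\le k_j=O(N^2)$.

**Balancing the signs.** Add $N$ coordinates in which model $(j,\sigma)$ is $\mathcal N(\sigma r_je_j,I)$, with

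$$r_j^2=2\varepsilon^{-3}+2\varepsilon^2\big(\max_lk_l-k_j\big).$$

By (4), they contribute $\frac12W_j-\sigma W_j\omega_j$ plus a common term, where $W_j=\frac T{1+T}r_j^2\ge\varepsilon^{-3}$. The term $\frac12W_j$ cancels $\varepsilon^2k_j$, up to a common term and an error $O(N^2\varepsilon^8)$. Altogether, for a scalar function $\ell$,

$$K^0_{j\sigma}=\ell(\lambda)+\varepsilon^2(A\pi)_j-\sigma W_j\omega_j+O(N^2\mathcal E).\tag{10}$$

We may round each square root to a rational number whose square is accurate to $\varepsilon^3$. This preserves (10) and the bound $W_j\ge\varepsilon^{-3}$. Finally, multiply all means by $\varepsilon^{-2}$. By Lemma 1, the resulting field is $K=\varepsilon^{-4}K^0+O(N^2)$.

**Part (a).** Reversing all signs $\sigma$ swaps the two coordinates of each pair and reflects the last $N$ coordinates. This is an orthogonal map, so $K_{j+}=K_{j-}$ whenever $\omega=0$. The iterates start on this slice and therefore remain on it. The formula follows from (10).

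**Part (b).** We have $\max_\sigma(-\sigma W_j\omega_j)\ge0$ and $\sum_{j,\sigma}\lambda_{j\sigma}\sigma W_j\omega_j=\sum_jW_j\omega_j^2$. So (10) gives, for an absolute constant $C$,

$$\begin{aligned}{\rm gap}(K^0,\lambda)&\ge\varepsilon^2{\rm reg}_A(\pi)+\varepsilon^{-3}|\omega|^2-CN^2\big(\varepsilon^3+\sqrt N|\omega|\big)\\&\ge\varepsilon^2{\rm reg}_A(\pi)-O(N^5\varepsilon^3).\end{aligned}$$

The second line minimizes the quadratic in $|\omega|$. Combining this with $K=\varepsilon^{-4}K^0+O(N^2)$ proves (b). ∎

### C.6 Proof of Theorem 4

(a) We use the following theorem of Chen, Deng, and Teng [18]. There is a constant $c_0>0$ such that, given $A^1,A^2\in[0,1]^{n\times n}$, it is PPAD-hard to find mixed strategies $(x,y)$ from which neither player can gain more than $n^{-c_0}$ by deviating.

Apply the standard symmetrization, with $N=2n$:

$$A=\begin{pmatrix}0&A^1+\mathbf 1\mathbf 1^\top\\(A^2)^\top+\mathbf 1\mathbf 1^\top&0\end{pmatrix}.$$

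Write $\pi=(ax,(1-a)y)$, where $x$ and $y$ are probability vectors. The first $n$ entries of $A\pi$ lie in $[1-a,2(1-a)]$, and the last $n$ lie in $[a,2a]$.

If $a<\frac14$, the best payoff exceeds $\frac34$, while more than $\frac34$ of the mass earns less than $\frac12$. Then ${\rm reg}_A(\pi)>\frac3{16}$. The case $a>\frac34$ is symmetric. For every $a$, the quantity ${\rm reg}_A(\pi)$ is at least $a(1-a)$ times the sum of the two players' regrets at $(x,y)$. Hence ${\rm reg}_A(\pi)\le n^{-c_0}/6$ implies that $(x,y)$ is an $n^{-c_0}$-approximate equilibrium.

Apply Theorem 3 with $1/\varepsilon=\lceil CN^{5+c_0}\rceil$ and $T=\varepsilon^{-6}$, where $C$ is a large constant depending on $\delta$. The instance has the required form and is computable in polynomial time. By Theorem 3(b), every $\lambda$ with ${\rm gap}(K,\lambda)\le1$ satisfies ${\rm reg}_A(\pi)\le n^{-c_0}/6$. This completes the reduction.

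(b) The matrix $-\nabla^2D(\lambda)$ is the covariance of $(\log q^1,\dots,\log q^m)$ under $q^{(\lambda)}_{\rm AND}$. This law is Gaussian, with variances in $[1-\delta,1+\delta]$ and a polynomially bounded mean. So $\nabla D$ is $\Lambda$-Lipschitz on $\Delta$ for some $\Lambda={\rm poly}(m)$.

With step size $1/\Lambda$, the standard bound for projected gradient ascent [20, Theorem 10.21] gives $\max D-D(\lambda^{(n)})\le\Lambda/n$. Moving a fraction $s$ of the way toward the best vertex increases $D$ by at least $s\cdot{\rm gap}(G,\lambda^{(n)})-\Lambda s^2$. Taking $s=n^{-1/2}$ gives

$${\rm gap}(G,\lambda^{(n)})\le\frac{2\Lambda}{\sqrt n},$$

which is at most $1$ once $n\ge4\Lambda^2$. ∎
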